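\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Xs}{\mathbf{X}^{\star}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\Sig}{\mathbf{\Sigma}}
\newcommand{\T}{\intercal}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}

\title{A Square-Root Law for Covariance Estimation\\ under Cellwise Adversarial Attacks}
\author{Claude}
\date{Autonomous unpublished manuscript}

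\begin{document}
\maketitle

\begin{abstract}
This paper studies the estimation of a $p$-dimensional Gaussian covariance matrix when an adversary may overwrite an $\eta$ fraction of the entries of every feature, so that possibly no sample is clean. Existing guarantees give an error of order $\eta p$. We prove that the optimal error due to the attack is $\eta\sqrt p$, up to a factor $\log(1/\eta)$, in both the Frobenius and the spectral norm. We obtain the minimax rates jointly in the sample size, the budget and the trace of the covariance. In particular, a well-conditioned Gaussian can be learned in total variation even when every sample has almost $\sqrt p$ corrupted entries. The spectral lower bound comes from an attack on irrelevant features. We also give polynomial-time algorithms that attain the same error in spectral norm, and error $\eta p^{1/2+\gamma}\log(1/\eta)$ in Frobenius norm for any fixed $\gamma>0$. Near the critical budget, our spectral algorithm uses about $p^2$ samples, and we prove a matching bound for low-degree tests.
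\end{abstract}

\section{Introduction}
\label{sec:intro}

Most of robust statistics assumes that a majority of the samples are clean. This assumption fails when errors strike single entries of the data matrix. If an $\eta$ fraction of each of $p$ features is wrong, then every sample can be affected once $\eta\ge 1/p$. Alqallaf et al.\ \cite{alqallaf} formalized this \emph{cellwise} contamination and showed that it breaks the standard robust estimators. Covariance estimation has been a central task in this area ever since \cite{agostinelli,lohtan,cellmcd,challenges}.

To our knowledge, the best possible accuracy for that task has remained unknown. Each entry of the covariance can be estimated to within $\mathcal O(\eta)$ \cite{lohtan}, which gives an error of $\eta p$ for the whole matrix. Methods that discard whole samples \cite{cgr,dkklms} face a fraction $\eta p$ of outliers and give the same order. Spectral bounds of a different form are available when the contamination is independent and light-tailed \cite{pacreau}. Fundamental limits under adversarial cellwise attacks have been studied for the mean \cite{liu} and for regression with known isotropic covariance \cite{ddklp}.

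A related setting appears in the work of Maurya and Honorio \cite{mh}. They study the Lasso when every training sample carries a zero-mean perturbation that may depend on the clean data. Their analysis isolates the cross-covariance between the perturbation and the data, and it shows that the adversary gains by perturbing features that are irrelevant to the response. A similar attack applies to covariance estimation. Suppose that we want the covariances of one variable with $p-1$ others that are independent of it. The adversary can leave that variable alone and leak an $\eta$ multiple of it into each irrelevant feature. The result is again Gaussian, and the covariance has moved by order $\eta\sqrt p$.

Our main finding is that no undetectable attack does much better. The difference between the covariances of two data sets is itself a cross-covariance, and its $j^{\text{th}}$ row involves only the samples on which feature $j$ differs. If both data sets look Gaussian, each such row has Euclidean norm about $\eta$. Thus the accuracy previously known for one entry holds for a whole row of the cross-covariance.

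\paragraph{Our Contributions:}
\begin{itemize}
\item \textbf{Minimax rates:} We determine the Frobenius and spectral minimax errors up to a factor $\log(1/\eta)$ on the contamination term (Theorem \ref{thm:main}). The tolerable budget improves from $1/p$ to nearly $1/\sqrt p$.
\item \textbf{Fundamental limitations:} An attack on irrelevant features forces spectral error of order $\min\{1,\eta\sqrt p\}$ on every estimator. The Frobenius lower bound already holds in the independent model of \cite{alqallaf} (Lemma \ref{lem:attack}).
\item \textbf{Efficient algorithms:} A sequence of convex programs that repair entries attains the spectral bound in polynomial time. It attains the Frobenius bound up to a factor $p^{\gamma}$ for any fixed $\gamma>0$ (Section \ref{sec:alg}).
\item \textbf{Sample complexity:} Near the critical budget, about $p$ samples suffice statistically for spectral estimation. Our algorithm uses about $p^2$, and low-degree tests need as many (Section \ref{sec:lowdeg}).
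\end{itemize}

\section{Preliminaries and Notation}
\label{sec:prelim}

We first state the earlier guarantees. For Gaussian data with bounded variances, Loh and Tan \cite{lohtan} combine robust scales with pairwise rank correlations and obtain
\begin{align*}
\max_{j,l}\big|\hat\Sig_{jl}-\Sig_{jl}\big|=\mathcal O\Big(\eta+\sqrt{\log(p)/n}\Big).
\end{align*}
The resulting matrix error $\eta p$ is real for these estimators. Overwriting $\eta n$ samples with a large multiple of the all-ones vector moves every rank correlation of independent features by order $\eta$, in the same direction. When a fraction $\alpha$ of the samples are outliers, the optimal contamination error is of order $\alpha$, up to logarithms \cite{cgr,dkklms}. Here $\alpha$ can be $\eta p$.

Several of our tools come from that literature. Searching for a nearby data set without influential small subsets is the resilience method \cite{scv}. Its form for second moments in spectral norm under Wasserstein perturbations is due to Zhu, Jiao and Steinhardt \cite{zjs}; see also \cite{pittas}. The spectral half of Lemma \ref{lem:stable} is an argument of this kind, while its Frobenius half uses the cellwise structure directly. Certified moment bounds come from \cite{kss,hl}, iterated fourth-moment tests from \cite{dkklms}, and the use of uncertified properties of the clean sample from \cite{kmz}. Coordinatewise couplings give the lower bounds in \cite{liu,ddklp}, and our hard instance for low-degree tests adapts the hidden-direction construction of \cite{dks}.

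\textbf{Notation:} Vectors and matrices are bold, and $[n]=\{1,\dots,n\}$. We write $\norm{\cdot}_2$ for the Euclidean or spectral norm and $\norm{\cdot}_F$ for the Frobenius norm. For $\Y\in\R^{n\times p}$, row $i$ is $\mb y^{(i)}$, column $j$ is $\Y_j$, and $\Y[\mathcal T]$ is the submatrix with rows $\mathcal T$. For $k\in[n]$ we use two norms:
\begin{align*}
\norm{\Y}_{(k)}=\max_{|\mathcal T|=k}\norm{\Y[\mathcal T]}_2,\qquad
\norm{\Y}_{[k]}=\Big(\sum_{j=1}^p\max_{|\mathcal T|=k}\norm{\Y_j[\mathcal T]}_2^2\Big)^{1/2}.
\end{align*}
For $\mb a\in\R^n$, let $|\mb a|_s=(\frac1n\sum_i|a_i|^s)^{1/s}$, and let $N_s(\Y)=(\sum_j|\Y_j|_s^2)^{1/2}$. The function $h(k)=k\log(en/k)$ increases on $[1,n]$ and satisfies
\begin{align*}
\max\{k,\log(en)\}\le h(k)\le n,\qquad \tbinom nk\le e^{h(k)}.
\end{align*}
The letters $c,C$ denote positive absolute constants, and $c_t,C_t$ depend only on $t$. Their values may change between lines.

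\section{A Cellwise Model For Adversarial Training Data}
\label{sec:model}

The learner observes $\X=\Xs+\mb E\in\R^{n\times p}$, where $\Xs$ is clean and $\mb E$ is chosen by the adversary. In \cite{mh} the budget limits the size of the perturbation. Here it limits the number of changed entries in each feature, as in \cite{ccm,liu,ddklp}.

\subsection{Notations and Assumptions}

\begin{assumption}[Clean Data]
\label{as:clean}
The rows of $\Xs$ are independent $\mathcal N(\mb 0,\Sig)$ vectors with $\norm{\Sig}_2\le1$ and $\tr\Sig\le r$. The integer $r$ is known and $2\le r\le\min\{n,p\}$.
\end{assumption}

Taking $r=p$ leaves only the spectral bound. We do not assume that $\Sig$ is sparse or invertible.

\begin{assumption}[Adversarial Budget]
\label{as:budget}
Each column of $\mb E$ has at most $\eta n$ non-zero entries, where $\eta\in[1/n,1/4]$ is known. Their positions and values may depend on $\Xs$, on $\Sig$ and on additional randomness.
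\end{assumption}

Throughout we write
\begin{align*}
\eps=\eta\sqrt r,\qquad \ell=\log(e/\eta),\qquad \Sig_n=\tfrac1n\X^{\star\T}\Xs.
\end{align*}
The minimax error $R_F$ is the infimum over estimators $\hat\Sig(\X)$ of the supremum of $(\E\|\hat\Sig-\Sig\|_F^2)^{1/2}$ over all allowed covariances and adversaries. We define $R_2$ in the same way with the spectral norm.

Call a law $Q$ \emph{reachable} from $\mathcal N(\mb 0,\Sig)$ if there is a coupling of $\mb x^\star\sim\mathcal N(\mb 0,\Sig)$ and $\mb x\sim Q$ such that $\mathbb P[x_j\ne x_j^\star]\le\eta/2$ for $j\le r$ and $x_j=x_j^\star$ for $j>r$. In the next lemma, $r\times r$ matrices are padded with zeros to size $p\times p$.

\begin{lemma}
\label{lem:attack}
The following statements hold.
\begin{enumerate}
\item If $Q$ is reachable, an allowed adversary can make the law of $\X$ lie within total variation $re^{-\eta n/6}$ of $Q^{\otimes n}$.
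\item Let $\Sig_0=\I_r/4$. For some allowed $\Sig_1$, the law $\mathcal N(\mb 0,\Sig_1)$ is reachable from $\mathcal N(\mb 0,\Sig_0)$ without changing the first feature, and the first column of $\Sig_1-\Sig_0$ has norm at least $\min\{1,\eps\}/6$.
\item The law $\mathcal N(\mb 0,\I_r)$ is reachable from $\mathcal N(\mb 0,(1-\eta/2)\I_r)$ by replacing entries independently, with probability $\eta/2$, by independent values.
\end{enumerate}
\end{lemma}

Part 2 is the attack on irrelevant features. Every feature that it changes was independent of the first one. Although the first feature is observed exactly, its covariances cannot be estimated once $\eta$ is of order $1/\sqrt r$.

\section{Our Theoretical Analysis}
\label{sec:main}

We state the main theorem, explain its claims, and then prove them in turn. The proofs of the lemmas are in the appendix.

\begin{theorem}
\label{thm:main}
Under Assumptions \ref{as:clean} and \ref{as:budget}, the following hold.
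\begin{enumerate}
\item The Frobenius minimax error satisfies
\begin{align*}
c\Big(\frac r{\sqrt n}+\eta\sqrt r\Big)\le R_F\le C\Big(\frac r{\sqrt n}+\eta\sqrt r\,\ell\Big).
\end{align*}
\item The spectral minimax error satisfies
\begin{align*}
c\min\Big\{1,\sqrt{\frac rn}+\eta\sqrt r\Big\}\le R_2\le C\min\Big\{1,\sqrt{\frac rn}+\eta\sqrt r\,\ell\Big\}.
\end{align*}
\item Fix an even integer $t\ge4$. Suppose that $\eps\le1$ and that
\begin{align}
n\ge C_t\frac{r^t}{\eps^2},\qquad\text{or}\qquad t=4\ \text{ and }\ n\ge C\frac{(r+\log n)^2\log p}{\eps^2}.\label{eq:n}
\end{align}
Then an algorithm running in time $(np)^{\mathcal O(t)}$ returns $\hat\Sig$ such that, with probability at least $0.9$,
\begin{align*}
\|\hat\Sig-\Sig\|_2\le C_t\,\eta\sqrt r\,\ell,\qquad
\|\hat\Sig-\Sig\|_F\le C_t\,\eta\, r^{\frac12+\frac1{2t}}\,\ell.
\end{align*}
\item Let $r=p$ and $\eps\le1$. For each $\mb v\in\{\pm p^{-1/2}\}^p$ there is a law $P_{\mb v}$, reachable from $\mathcal N(\mb 0,\I-\mb v\mb v^\T/2)$, with the following property. Let $P$ be the uniform mixture of the laws $P_{\mb v}^{\otimes n}$ and let $P_0=\mathcal N(\mb 0,\I)^{\otimes n}$. If $\zeta=10^4K\sqrt n/(\eps^4p)\le1$, then every polynomial $f$ of degree at most $K$ satisfies
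\begin{align*}
|\E_Pf-\E_{P_0}f|\le\zeta\,(\operatorname{Var}_{P_0}f)^{1/2}.
\end{align*}
\end{enumerate}
\end{theorem}

The sampling terms in the first two claims differ by a factor $\sqrt r$, as they do for clean data. The contamination terms are equal when $\eps\le1$. So estimating the whole matrix in Frobenius norm is, up to the factor $\ell$, no more sensitive to the attack than estimating one of its columns.

The last two claims describe the cost of efficient computation. Take $r=p$ and $\eta=1/(\sqrt p\log^2p)$. The spectral minimax error tends to zero as soon as $n/p\to\infty$. Our algorithm with $t=4$ has vanishing error with $\mathcal O(p^2\log^5p)$ samples. Polynomials of polylogarithmic degree cannot detect a spectral change of $1/2$ with fewer than $p^2/\operatorname{polylog}(p)$ samples.

\paragraph{Proof Sketch.}
\begin{itemize}
\item The attacks of Lemma \ref{lem:attack} give the lower bounds in the first two claims (Section \ref{sec:lower}).
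\item Two data sets that look Gaussian and differ in few entries per feature have close covariances. This gives the upper bounds (Section \ref{sec:upper}).
\item Both requirements have convex relaxations, which yield the third claim (Section \ref{sec:alg}).
\item An attack that restores the first three moments gives the fourth claim (Section \ref{sec:lowdeg}).
\end{itemize}

\subsection{Error forced by the adversary}
\label{sec:lower}

The clean lower bound (F4) in Appendix \ref{app:facts}, applied to the first $r$ features, gives $R_F\ge cr/\sqrt n$ and $R_2\ge c\sqrt{r/n}$. If $\eta\le12/\sqrt n$, then $\eps\le12\sqrt{r/n}$ and these bounds suffice.

Otherwise $\eta n>12\sqrt r$, so $re^{-\eta n/6}\le re^{-2\sqrt r}<1/2$. Take either pair of covariances in Lemma \ref{lem:attack}, and let $\Delta$ be their distance in the norm under consideration. Attacked data from one and clean data from the other are within total variation $1/2$. Any estimator therefore errs by at least $\Delta/2$ with probability at least $1/4$ in one of the two cases. Parts 2 and 3 of the lemma give
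\begin{align*}
R_2\ge\min\{1,\eps\}/24,\qquad R_F\ge\eps/8.
\end{align*}
Together with the clean bounds, this proves both lower bounds.

\subsection{Quality of the estimated covariance}
\label{sec:upper}

Call $\Y\in\R^{n\times p}$ \emph{regular} if, for every $k\in[n]$,
\begin{align}
\norm{\Y}_{(k)}\le\sqrt r+4\sqrt{h(k)},\qquad \norm{\Y}_{[k]}\le5\sqrt{r\,h(k)}.\label{eq:regular}
\end{align}

\begin{lemma}
\label{lem:regular}
The clean matrix $\Xs$ is regular with probability at least $1-1/n$.
\end{lemma}

Our estimator picks a regular $\Y$ that differs from $\X$ in at most $\eta n$ entries of each column and returns $\hat\Sig=\Y^\T\Y/n$. If there is no such matrix, it returns zero.

To analyze it, we compare two matrices $\Y$ and $\Z$ through
\begin{align}
\Y^\T\Y-\Z^\T\Z=\tfrac12(\D^\T\W+\W^\T\D),\qquad \D=\Y-\Z,\quad\W=\Y+\Z.\label{eq:cross}
\end{align}
This resembles the decomposition into clean, cross and perturbation terms used in \cite{mh}, with the last term absorbed into the cross term. Row $j$ of $\D^\T\W$ involves only the samples on which feature $j$ differs. These sets may together cover all the samples, but each one is small, and we can bound the rows separately.

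\begin{lemma}
\label{lem:stable}
If $\Y$ and $\Z$ are regular and differ in at most $2\eta n$ entries of each column, then
\begin{align*}
\tfrac1n\norm{\Y^\T\Y-\Z^\T\Z}_F\le\frac{20r}{\sqrt n}+160\,\eps\ell,\qquad
\tfrac1n\norm{\Y^\T\Y-\Z^\T\Z}_2\le200\sqrt{\frac rn}+400\,\eps\ell.
\end{align*}
\end{lemma}

When $\Xs$ is regular, it is a candidate for $\Y$, and Lemma \ref{lem:stable} with $\Z=\Xs$ bounds $\hat\Sig-\Sig_n$. Fact (F3) bounds $\Sig_n-\Sig$. Taking $k=n$ in Eq.\ \eqref{eq:regular} gives $\norm{\Y}_2\le5\sqrt n$ and $\norm{\Y}_F\le5\sqrt{rn}$. Hence the spectral error is always at most $26$ and the Frobenius error is always at most $26\sqrt r$. The event that $\Xs$ is not regular thus adds at most $26/\sqrt n$ to $R_2$ and $26\sqrt{r/n}$ to $R_F$. This completes the first two claims.

\subsection{Repairing the data in polynomial time}
\label{sec:alg}

The estimator above is a combinatorial search. We cannot replace it by a filter that removes the corrupted samples, since all samples may be corrupted. We instead repair entries by convex programming. First, let $\bar\X$ be obtained from $\X$ by setting to zero the $\lfloor\eta n\rfloor$ entries of largest magnitude in each column.

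\begin{lemma}
\label{lem:trim}
If $\Xs$ is regular, then $N_s(\bar\X-\Xs)\le20\,\eta^{1/s}\sqrt{r\ell}$ for every $s\in[1,2]$.
\end{lemma}

Next, let $\mathcal P_t$ be the set of linear functionals $\mathcal L$ on forms of degree $t$ in $\mb u\in\R^p$ such that $\mathcal L[\norm{\mb u}_2^t]=1$ and $\mathcal L[f^2]\ge0$ for all forms $f$ of degree $t/2$. Evaluation at a unit vector belongs to $\mathcal P_t$. With $\mu_t=(t-1)!!$, define
\begin{align*}
F_{\Y,\mb S}(\mb u)=\frac1n\sum_{i=1}^n\ip{\mb u,\mb y^{(i)}}^t-\mu_t(\mb u^\T\mb S\mb u)^{t/2}.
\end{align*}
This form compares the $t^{\text{th}}$ moments of $\Y$ with those of $\mathcal N(\mb 0,\mb S)$.

\begin{lemma}
\label{lem:moments}
Under the hypotheses of the third claim, the following event has probability at least $0.9$: the matrix $\Xs$ is regular, $\norm{\Sig_n-\Sig}_F\le\eps$, and $|\mathcal L[F_{\Xs,\Sig}]|\le\eps$ for all $\mathcal L\in\mathcal P_t$.
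\end{lemma}

Given an estimate $\mb S$ and an error bound $\delta$, we look for $\Y$ such that
\begin{align}
N_s(\Y-\bar\X)&\le40\,\eta^{1/s}\sqrt{r\ell}&&\text{for }s\in\{1,t/(t-1)\},\label{eq:close}\\
\mathcal L[F_{\Y,\mb S}]&\le t\mu_t\delta+2\eps&&\text{for all }\mathcal L\in\mathcal P_t.\label{eq:moment}
\end{align}

\begin{lemma}
\label{lem:refine}
Assume the hypotheses and the event of Lemma \ref{lem:moments}. Let $\mb 0\preceq\mb S\preceq\I$ and $\norm{\mb S-\Sig}_2\le\delta$. Then a solution of Eqs.\ \eqref{eq:close} and \eqref{eq:moment} can be found in time $(np)^{\mathcal O(t)}$. For a constant $A_t$ depending only on $t$, every solution satisfies
\begin{align}
\norm{\tfrac1n\Y^\T\Y-\Sig}_2&\le\delta/4+A_t\eps\ell,\label{eq:contract}\\
\norm{\tfrac1n\Y^\T\Y-\Sig}_F&\le A_t\eps\ell+A_t\,\eta^{1-1/t}\sqrt{r\ell}\,\big(\delta+\eps\ell^{t/2}\big)^{1/t}.\label{eq:frob}
\end{align}
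\end{lemma}

The algorithm starts from $\mb S=\mb 0$ and $\delta=1$. In each round it finds a solution $\Y$, replaces $\mb S$ by $\Y^\T\Y/n$ with its eigenvalues capped at one, and replaces $\delta$ by $\delta/2+2A_t\eps\ell$. Since $\norm{\Sig}_2\le1$, capping moves the matrix by at most its spectral distance to $\Sig$. Eq.\ \eqref{eq:contract} therefore keeps the hypotheses of Lemma \ref{lem:refine} valid in every round.

After $\lceil\log_2(1/\eta)\rceil$ rounds we have $\delta\le\eta+4A_t\eps\ell\le C_t\eps\ell$. The algorithm solves the program once more and returns $\Y^\T\Y/n$. Eqs.\ \eqref{eq:contract} and \eqref{eq:frob} now give the third claim, because $\eta^{1-1/t}\sqrt r\,\eps^{1/t}=\eta\,r^{1/2+1/(2t)}$.

\subsection{Sample complexity of low-degree tests}
\label{sec:lowdeg}

Maurya and Honorio observe that an attack with non-zero mean can reveal itself through the sample mean \cite{mh}. The next attack leaves no trace in the first three moments. Let $\xi$ take each of the values $\pm1/(\sqrt2\eps)$ with probability $\eps^2/2$, and let it be zero otherwise. Let $P_{\mb v}$ be the law of $\mb x^\star+\xi\mb v$, where $\mb x^\star\sim\mathcal N(\mb 0,\I-\mb v\mb v^\T/2)$ is independent of $\xi$. The added term supplies exactly the variance that is missing along $\mb v$.

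\begin{lemma}
\label{lem:lowdeg}
These laws $P_{\mb v}$ satisfy the fourth claim of Theorem \ref{thm:main}.
\end{lemma}

An estimator with spectral error below $1/4$ distinguishes $P$ from $P_0$ by comparing $\|\hat\Sig-\I\|_2$ with $1/4$, up to the probability $pe^{-\eta n/6}$ in Lemma \ref{lem:attack}. The fourth claim rules out low-degree polynomials for this test. This is the usual form of evidence for computational hardness \cite{kwb}, and it is not a proof against all algorithms.

\section{Consequences}
\label{sec:conseq}

\paragraph{Learning in total variation:} Let $r=p$ and $\I/\kappa\preceq\Sig\preceq\I$ for a fixed $\kappa\ge2$. By (F6) and the first claim, the expected total variation between $\mathcal N(\mb 0,\hat\Sig)$ and $\mathcal N(\mb 0,\Sig)$ is at most $C\kappa(p/\sqrt n+\eta\sqrt p\,\ell)$. Conversely, (F6) and part 3 of Lemma \ref{lem:attack} show that an error of $c\min\{1,\eta\sqrt p\}$ remains as $n\to\infty$. The critical budget is thus $p^{-1/2}$ up to a logarithm. For every fixed $\gamma>0$, the third claim gives vanishing error at $\eta=p^{-1/2-\gamma}$ with polynomial time and sample size.

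\paragraph{Random contamination:} Suppose that the samples are independent and each entry is contaminated with probability $\eta/2$, as in \cite{alqallaf,lohtan}. If $\eta n\ge6\log(np)$, then Assumption \ref{as:budget} fails with probability at most $1/n$, so the upper bounds of Section \ref{sec:upper} continue to hold. Part 3 of Lemma \ref{lem:attack} lies inside this model. Hence the first claim gives the Frobenius minimax rate for the classical model as well.

\paragraph{Concluding Remarks:} The price of cellwise contamination for covariance estimation grows as the square root of the dimension. Two gaps remain. The factor $\log(1/\eta)$ separates our upper and lower bounds. We also do not know whether the factor $r^{1/(2t)}$ in the efficient Frobenius bound can be removed in polynomial time. The results are theoretical, and we have not tested the algorithms numerically.

\newpage
\appendix
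\begin{center}
{\Large\textbf{Supplementary Material}}
\end{center}

\section{Appendix}

\subsection{Results used from the literature}
\label{app:facts}

\begin{itemize}
\item[(F1)] If $f$ is $1$-Lipschitz and $\mb g$ is standard Gaussian, then $\mathbb P[f(\mb g)>\E f(\mb g)+z]\le e^{-z^2/2}$ for $z\ge0$.
\item[(F2)] For a $k\times p$ standard Gaussian matrix $\mb G$, $\E\norm{\mb G\Sig^{1/2}}_2\le\sqrt{k\norm{\Sig}_2}+\sqrt{\tr\Sig}$. This is Gordon's inequality; see \cite[Proposition 10.1]{hmt}.
\item[(F3)] Under Assumption \ref{as:clean}, $\E\norm{\Sig_n-\Sig}_2^2\le Cr/n$ \cite{kl}. A direct calculation gives $\E\norm{\Sig_n-\Sig}_F^2=((\tr\Sig)^2+\tr\Sig^2)/n\le2r^2/n$.
\item[(F4)] For $n$ clean samples from $\mathcal N(\mb 0,\Sig)$ in $\R^r$ with $\norm{\Sig}_2\le1$, the minimax mean squared error in any unitarily invariant norm is at least $c\min\{1,r/n\}\norm{\I_r}^2$ \cite{mawu}.
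\item[(F5)] For independent centered symmetric $d\times d$ matrices $\mb M_i$ with $d\ge2$ \cite{tropp},
\begin{align*}
\E\Big\|\sum_i\mb M_i\Big\|_2\le C\sqrt{\log d}\,\Big\|\sum_i\E\mb M_i^2\Big\|_2^{1/2}+C\log d\,\Big(\E\max_i\norm{\mb M_i}_2^2\Big)^{1/2}.
\end{align*}
\item[(F6)] For positive definite $\Sig$, the total variation between $\mathcal N(\mb 0,\Sig)$ and $\mathcal N(\mb 0,\Sig')$ is within absolute constant factors of $\min\{1,\|\Sig^{-1/2}\Sig'\Sig^{-1/2}-\I\|_F\}$ \cite{dmr}.
\end{itemize}

\subsection{Proof of Lemma \ref{lem:attack}}
\begin{proof}
For part 1, the adversary applies the coupling independently to each row. If some column then exceeds the budget, it returns the clean data instead. The number of changes in a column is stochastically dominated by a $\operatorname{Binomial}(n,\eta/2)$ variable. By the Chernoff bound it exceeds $\eta n$ with probability at most $e^{-\eta n/6}$. A union bound over $r$ columns proves the statement.

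For part 2, write $\mb x^\star=\mb g/2$ with $\mb g\sim\mathcal N(\mb 0,\I_r)$, and let $a=\min\{\eta,(r-1)^{-1/2}\}$. Keep $g_1'=g_1$. Given $g_1$, and independently for each $j\ge2$, couple $g_j$ maximally with $g_j'\sim\mathcal N(ag_1,1)$. The total variation between $\mathcal N(0,1)$ and $\mathcal N(m,1)$ is at most $|m|/\sqrt{2\pi}$. Hence
\begin{align*}
\mathbb P[g_j'\ne g_j]\le a\,\E|g_1|/\sqrt{2\pi}=a/\pi\le\eta/2.
\end{align*}
The vector $\mb x=\mb g'/2$ is centered Gaussian with covariance $\Sig_1=\mb M\mb M^\T/4$, where $\mb M$ is the identity matrix with the entries below the diagonal in its first column replaced by $a$. Since $\norm{\mb M}_2\le1+a\sqrt{r-1}\le2$, we have $\norm{\Sig_1}_2\le1$ and $\tr\Sig_1\le r$. The first column of $\Sig_1-\Sig_0$ is $(0,a,\dots,a)^\T/4$. Its norm is $a\sqrt{r-1}/4\ge\min\{1,\eps\}/6$.

For part 3, let $\alpha=\eta/2$, and let $\varphi$ and $\psi$ be the densities of $\mathcal N(0,1)$ and $\mathcal N(0,1-\alpha)$. Pointwise, $\varphi\ge\sqrt{1-\alpha}\,\psi\ge(1-\alpha)\psi$. So $(\varphi-(1-\alpha)\psi)/\alpha$ is a density. Replacing each of the first $r$ entries by a draw from it, independently with probability $\alpha$, produces $\mathcal N(\mb 0,\I_r)$.
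\end{proof}

\subsection{Proof of Lemma \ref{lem:regular}}
\begin{proof}
Write $\Xs=\mb G\Sig^{1/2}$ with $\mb G$ standard Gaussian, and fix $k$. For $|\mathcal T|=k$, the quantity $\norm{\Xs[\mathcal T]}_2$ is $1$-Lipschitz in $\mb G$. By (F1) and (F2), it exceeds $\sqrt r+\sqrt k+3\sqrt{h(k)}$ with probability at most $e^{-9h(k)/2}$. After a union bound over $\mathcal T$, the first inequality in Eq.\ \eqref{eq:regular} fails with probability at most $e^{-7h(k)/2}$.

For $\mb g\sim\mathcal N(\mb 0,\I_n)$, Jensen's inequality and $\E e^{g_1^2/4}=\sqrt2$ give
\begin{align*}
\E\max_{|\mathcal T|=k}\norm{\mb g[\mathcal T]}_2^2\le4\log\Big(\tbinom nk2^{k/2}\Big)\le6h(k).
\end{align*}
Summing over columns yields $\E\norm{\Xs}_{[k]}^2\le6rh(k)$. This norm is at most the Frobenius norm, so it is also $1$-Lipschitz in $\mb G$. By (F1) it exceeds $\sqrt{6rh(k)}+2\sqrt{h(k)}\le5\sqrt{rh(k)}$ with probability at most $e^{-2h(k)}$.

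Since $h(k)\ge\log(en)$, the total failure probability over all $k$ is at most $2n(en)^{-2}\le1/n$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:stable}}
\begin{proof}
Let $k=\lfloor2\eta n\rfloor$, so that $h(k)\le2\eta n\ell$. Define $\D$ and $\W$ as in Eq.\ \eqref{eq:cross}. Column $j$ of $\D$ is supported on a set $\mathcal T_j$ of size $k$. Therefore
\begin{align}
\norm{\D}_F=\norm{\D}_{[k]}\le\norm{\Y}_{[k]}+\norm{\Z}_{[k]}\le10\sqrt{rh(k)}.\label{eq:DF}
\end{align}

\emph{Frobenius norm.} Row $j$ of $\D^\T\W$ equals $\D_j[\mathcal T_j]^\T\W[\mathcal T_j]$, whose norm is at most $\norm{\D_j}_2\norm{\W}_{(k)}$. Summing squares over $j$ gives
\begin{align*}
\norm{\D^\T\W}_F\le\norm{\D}_F\norm{\W}_{(k)}\le10\sqrt{rh(k)}\,\big(2\sqrt r+8\sqrt{h(k)}\big)\le20r\sqrt n+160\,n\eps\ell.
\end{align*}
Eq.\ \eqref{eq:cross} now gives the first bound.

\emph{Spectral norm.} Fix a unit vector $\mb v$. Then $\mb v^\T(\Y^\T\Y-\Z^\T\Z)\mb v=\ip{\D\mb v,\W\mb v}$. By Eq.\ \eqref{eq:DF},
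\begin{align*}
\norm{\D\mb v}_1\le\sum_j|v_j|\sqrt k\,\norm{\D_j}_2\le\sqrt k\,\norm{\D}_F\le20\,n\eps\sqrt\ell.
\end{align*}
Let $q=\min\{n,\max\{r,\lceil\eps n\rceil\}\}$. Since $q\ge r$, regularity bounds both $\norm{\D}_{(q)}$ and $\norm{\W}_{(q)}$ by $10\sqrt{h(q)}$. Since $q\ge\eta n$, we have $h(q)\le q\ell$.

The $q$ coordinates where $\W\mb v$ is largest in magnitude contribute at most $100h(q)$ to the inner product. Every other coordinate of $\W\mb v$ has magnitude at most $10\sqrt{h(q)/q}\le10\sqrt\ell$. Thus
\begin{align*}
|\ip{\D\mb v,\W\mb v}|\le100\,h(q)+200\,n\eps\ell.
\end{align*}
If $q=r$, then $h(q)\le2\sqrt{rn}$, because $x\log(e/x)\le2\sqrt x$ on $(0,1]$. Otherwise $q\le\lceil\eps n\rceil\le2\eps n$, and $h(q)\le2n\eps\ell$. Both cases give the second bound.
\end{proof}

\subsection{Proof of Lemma \ref{lem:trim}}
\begin{proof}
Let $m=\lfloor\eta n\rfloor$ and $k=\lfloor2\eta n\rfloor$. For every column $j$ and every $\theta\ge0$,
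\begin{align*}
\#\{i:|\bar X_{ij}|>\theta\}=\big(\#\{i:|X_{ij}|>\theta\}-m\big)_+\le\#\{i:|X^\star_{ij}|>\theta\}.
\end{align*}
So the ordered magnitudes in each column of $\bar\X$ are at most those in $\Xs$, and $\|\bar\X\|_{[k]}\le\norm{\Xs}_{[k]}$. Each column of $\bar\X-\Xs$ has at most $2m\le k$ non-zero entries. As in Eq.\ \eqref{eq:DF}, this gives $N_2(\bar\X-\Xs)\le10\sqrt{2\eta r\ell}$.

By H\"older's inequality, a vector $\mb d$ with at most $2\eta n$ non-zero entries satisfies $|\mb d|_s\le(2\eta)^{1/s-1/2}|\mb d|_2$. Hence $N_s(\bar\X-\Xs)\le10(2\eta)^{1/s}\sqrt{r\ell}$, which implies the claim.
\end{proof}

\subsection{Proof of Lemma \ref{lem:moments}}
\begin{proof}
Write $\mb U=\mb u^{\otimes t/2}$. For $\mathcal L\in\mathcal P_t$, the matrix $\mathcal L[\mb U\mb U^\T]$ is positive semidefinite with trace one. Therefore every symmetric $\mb M$ satisfies
\begin{align}
|\mathcal L[\mb U^\T\mb M\mb U]|\le\norm{\mb M}_2.\label{eq:L}
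\end{align}
We will write $F_{\Xs,\Sig}=\mb U^\T\mb M\mb U$ with $\E\norm{\mb M}_2\le\eps/40$. In this proof $\mb x^{(i)}$ denotes a clean row.

\emph{First condition in Eq.\ \eqref{eq:n}.} We have $\E\ip{\mb u,\mb x^{(i)}}^t=\mu_t(\mb u^\T\Sig\mb u)^{t/2}$. So we may take $\mb M$ to be the square flattening of the centered tensor $\frac1n\sum_i((\mb x^{(i)})^{\otimes t}-\E(\mb x^{(i)})^{\otimes t})$. Then
\begin{align*}
\E\norm{\mb M}_F^2\le\E\|\mb x^{(1)}\|_2^{2t}/n\le(2t-1)!!\,r^t/n.
\end{align*}
The last step is Minkowski's inequality in an eigenbasis of $\Sig$. This suffices when $C_t$ in Eq.\ \eqref{eq:n} is large.

\emph{Second condition, with $t=4$.} Let $\mb z_i=\operatorname{vec}(\mb x^{(i)}\mb x^{(i)\T}-\Sig)$ and $\mb M_i=\mb z_i\mb z_i^\T-\E\mb z_i\mb z_i^\T$. Squaring the identity $\ip{\mb u,\mb x^{(i)}}^2=\ip{\mb z_i,\mb U}+\mb u^\T\Sig\mb u$ shows that we may take
\begin{align*}
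\mb M=\frac1n\sum_i\mb M_i+2(\Sig_n-\Sig)\otimes\Sig.
\end{align*}
For a unit vector $\mb w$, the variable $\ip{\mb z_i,\mb w}$ is a centered Gaussian quadratic form of variance at most $2$, so its fourth moment is at most $C$. Also $\norm{\mb z_i}_2\le\|\mb x^{(i)}\|_2^2+r$, so $\E\norm{\mb z_i}_2^4\le Cr^4$. The Cauchy--Schwarz inequality gives
\begin{align*}
\norm{\E\mb M_i^2}_2\le\big\|\E\norm{\mb z_i}_2^2\mb z_i\mb z_i^\T\big\|_2\le Cr^2.
\end{align*}
By (F1) applied to $\|\mb x^{(i)}\|_2$ and a union bound, $(\E\max_i\norm{\mb M_i}_2^2)^{1/2}\le C(r+\log n)^2$. Facts (F5) and (F3) now give
\begin{align*}
\E\norm{\mb M}_2\le Cr\sqrt{\frac{\log p}n}+C\frac{(r+\log n)^2\log p}n.
\end{align*}
Since $\eps\le1$, this is at most $\eps/40$ when the constant in Eq.\ \eqref{eq:n} is large.

With large constants, either condition also gives $n\ge20$ and, by (F3), $\E\norm{\Sig_n-\Sig}_F\le\eps/40$. Markov's inequality, Eq.\ \eqref{eq:L} and Lemma \ref{lem:regular} bound the failure probability by $1/40+1/40+1/20=0.1$.
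\end{proof}

\subsection{Proof of Lemma \ref{lem:refine}}
\begin{proof}
\emph{Step 1: solving the program.} A telescoping sum gives $\|\Sig^{\otimes t/2}-\mb S^{\otimes t/2}\|_2\le t\delta/2$. With Eq.\ \eqref{eq:L} and the event of Lemma \ref{lem:moments}, this yields
\begin{align}
|\mathcal L[F_{\Xs,\mb S}]|\le t\mu_t\delta/2+\eps\qquad\text{for all }\mathcal L\in\mathcal P_t.\label{eq:cleanS}
\end{align}
By this and Lemma \ref{lem:trim}, $\Xs$ satisfies both constraints with their right-hand sides halved.

The function $\mb y\mapsto\mathcal L[\ip{\mb u,\mb y}^t]$ is convex, since its second derivative in direction $\mb w$ is
\begin{align*}
t(t-1)\,\mathcal L\big[(\ip{\mb u,\mb y}^{t/2-1}\ip{\mb u,\mb w})^2\big]\ge0.
\end{align*}
So the feasible set is convex. Maximizing over $\mathcal P_t$ is a semidefinite program of size $p^{\mathcal O(t)}$, which provides a separation oracle. The feasible set lies in a ball of polynomial radius around $\bar\X$. The entries of $\Xs$ are polynomially bounded and $\eps\ge1/n$, so the slack above gives a feasible ball of radius $(np)^{-\mathcal O(t)}$ around $\Xs$. The same slack absorbs the numerical error of the oracle. The ellipsoid method \cite{gls} thus finds a solution in time $(np)^{\mathcal O(t)}$.

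Now let $\Y$ be any solution and put $\D=\Y-\Xs$. For $s\in\{1,t/(t-1)\}$,
\begin{align}
N_s(\D)\le60\,\eta^{1/s}\sqrt{r\ell}.\label{eq:Ns}
\end{align}
Fix a unit vector $\mb v$, and let $\mb a=\Xs\mb v$ and $\mb d=\D\mb v$. Then $|\mb d|_1\le N_1(\D)\le60\,\eps\sqrt\ell$. Let $L=5\sqrt\ell$ and $b_i=a_i\mathbf 1\{|a_i|>L\}$. All bounds below are uniform in $\mb v$.

\emph{Step 2: large clean projections.} Both conditions in Eq.\ \eqref{eq:n} imply $r\le\eta n$ and $r^{t/2}/n\le\eps$. By regularity, the $k^{\text{th}}$ largest of the $|a_i|$ is at most $\sqrt{r/k}+4\sqrt{\log(en/k)}$. This is at most $L$ when $k\ge\eta n$. Comparing the logarithmic sum with $\int_0^\eta\log^{t/2}(e/x)\,dx$, we get
\begin{align}
|\mb b|_t^t\le\frac{C_t}n\sum_{k\le\eta n}\Big((r/k)^{t/2}+\log^{t/2}(en/k)\Big)\le C_t\Big(\frac{r^{t/2}}n+\eta\ell^{t/2}\Big)\le C_t\eps\ell^{t/2}.\label{eq:tail}
\end{align}

\emph{Step 3: the $t^{\text{th}}$ moment of the repair error.} Take $\mathcal L$ to be evaluation at $\mb v$ in Eqs.\ \eqref{eq:moment} and \eqref{eq:cleanS}. Subtracting gives $|\mb a+\mb d|_t^t-|\mb a|_t^t\le C_t(\delta+\eps)$.

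For real $a$ and $d$,
\begin{align*}
(a+d)^t-a^t-ta^{t-1}d\ge c_td^t.
\end{align*}
Indeed, by homogeneity it suffices to take $d=1$. The left side is then positive by strict convexity, and it tends to infinity with $|a|$ because $t\ge4$. Averaging over the samples and applying H\"older's inequality gives
\begin{align*}
c_t|\mb d|_t^t\le C_t(\delta+\eps)+tL^{t-1}|\mb d|_1+t|\mb b|_t^{t-1}|\mb d|_t.
\end{align*}
By Young's inequality the last term is at most $\frac{c_t}2|\mb d|_t^t+C_t|\mb b|_t^t$. With Eq.\ \eqref{eq:tail}, we obtain
\begin{align}
|\mb d|_t^t\le C_t\big(\delta+\eps\ell^{t/2}\big).\label{eq:dt}
\end{align}

\emph{Step 4: spectral error.} Since $2|a_id_i|\le2L|d_i|+b_i^2+d_i^2$ and $b_i^2\le L^{2-t}b_i^t$,
\begin{align*}
\big||\mb a+\mb d|_2^2-|\mb a|_2^2\big|\le2L|\mb d|_1+|\mb b|_2^2+2|\mb d|_2^2\le C_t\eps\ell+2|\mb d|_2^2.
\end{align*}
For every $\theta>0$ we have $d^2\le\theta|d|+\theta^{2-t}d^t$. Take $\theta=\beta\sqrt\ell$ with $\beta\ge1$. By Eq.\ \eqref{eq:dt} and $\ell\ge1$,
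\begin{align*}
|\mb d|_2^2\le60\beta\eps\ell+C_t\beta^{2-t}(\delta+\eps\ell).
\end{align*}
Choose $\beta$, depending only on $t$, so that $C_t\beta^{2-t}\le1/8$. The supremum over $\mb v$ then gives $\norm{\Y^\T\Y/n-\Sig_n}_2\le\delta/4+C_t\eps\ell$. Adding $\norm{\Sig_n-\Sig}_2\le\eps$ proves Eq.\ \eqref{eq:contract}.

\emph{Step 5: Frobenius error.} Let $\W=\Y+\Xs$, so that $\W\mb v=2(\mb a-\mb b)+(2\mb b+\mb d)$. With $s=t/(t-1)$, H\"older's inequality and Eqs.\ \eqref{eq:tail} and \eqref{eq:dt} give
\begin{align*}
\tfrac1n|\ip{\D_j,\W\mb v}|\le2L|\D_j|_1+C_t|\D_j|_s\big(\delta+\eps\ell^{t/2}\big)^{1/t}.
\end{align*}
The right side does not depend on $\mb v$, so it bounds the norm of row $j$ of $\D^\T\W/n$. Hence
\begin{align*}
\tfrac1n\norm{\D^\T\W}_F\le2LN_1(\D)+C_tN_s(\D)\big(\delta+\eps\ell^{t/2}\big)^{1/t}.
\end{align*}
Eqs.\ \eqref{eq:cross} and \eqref{eq:Ns}, together with $\norm{\Sig_n-\Sig}_F\le\eps$, prove Eq.\ \eqref{eq:frob}.
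\end{proof}

\subsection{Proof of Lemma \ref{lem:lowdeg}}
\begin{proof}
\emph{Reachability.} Write $\mb x^\star=\mb w+\mb g/\sqrt2$, where $\mb w\sim\mathcal N(\mb 0,(\I-\mb v\mb v^\T)/2)$, $\mb g\sim\mathcal N(\mb 0,\I)$ and $\xi$ are independent. Given $\xi$, couple each $g_j$ maximally, and independently over $j$, with $g_j'\sim\mathcal N(\sqrt2\xi v_j,1)$. Then $\mb x=\mb w+\mb g'/\sqrt2$ has law $P_{\mb v}$. Since $\E|\xi|=\eps/\sqrt2$,
\begin{align*}
\mathbb P[x_j\ne x_j^\star]\le\frac{\sqrt2\,\E|\xi|}{\sqrt{2\pi p}}=\frac\eta{\sqrt{2\pi}}\le\frac\eta2.
\end{align*}

\emph{Hermite coefficients.} The law $P_{\mb v}$ is standard Gaussian on $\mb v^\perp$. Its component along $\mb v$ is independent of the rest and is distributed as $A=\xi+g/\sqrt2$, with $g$ standard normal. Let $H_i$ be the orthonormal Hermite polynomials and $\alpha_i=\E H_i(A)$. As $A$ is symmetric with variance one, $\alpha_1=\alpha_2=\alpha_3=0$.

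We have $\sqrt{i!}\,H_i(y)=\E(y+\sqrt{-1}\,g')^i$ for a standard normal $g'$. Minkowski's inequality and $(\E|g|^i)^{1/i}\le\sqrt i$ give $\sqrt{i!}\,|\alpha_i|\le(1/\eps+2\sqrt i)^i\le(3\sqrt i/\eps)^i$. Using $i!\ge(i/e)^i$, we get $\alpha_i^2\le(25/\eps^2)^i$.

\emph{Low-degree projection.} The likelihood ratio of $P_{\mb v}^{\otimes n}$ with respect to $P_0$ is square integrable. Its projection onto polynomials of degree at most $K$ is
\begin{align*}
\sum_{i_1+\dots+i_n\le K}\ \prod_{l=1}^n\alpha_{i_l}H_{i_l}(\ip{\mb v,\mb x^{(l)}}).
\end{align*}
Let $\Lambda$ be the average of these projections over $\mb v$. Under $P_0$, the expectation of $H_i(\ip{\mb v,\mb x})H_j(\ip{\mb v',\mb x})$ is $\ip{\mb v,\mb v'}^i$ if $i=j$ and zero otherwise. For independent uniform $\mb v$ and $\mb v'$, it follows that
\begin{align*}
\E_{P_0}(\Lambda-1)^2=\sum_{m=4}^K\E\ip{\mb v,\mb v'}^m\sum_{i_1+\dots+i_n=m}\ \prod_{l=1}^n\alpha_{i_l}^2.
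\end{align*}
A non-zero product has at most $m/4$ non-zero indices. It is specified by a composition of $m$ and the positions of its parts, so there are at most $2^mn^{m/4}$ such products. Khintchine's inequality gives $\E|\ip{\mb v,\mb v'}|^m\le(K/p)^{m/2}$ for $m\le K$.

Put $\rho=50\,n^{1/4}\sqrt{K/p}\,/\eps^2$. Then $\rho=\sqrt\zeta/2\le1/2$, and
\begin{align*}
\E_{P_0}(\Lambda-1)^2\le\sum_{m\ge4}\rho^m\le2\rho^4\le\zeta^2.
\end{align*}
For $f$ of degree at most $K$ we have $\E_Pf-\E_{P_0}f=\E_{P_0}[(\Lambda-1)(f-\E_{P_0}f)]$. The Cauchy--Schwarz inequality completes the proof.
\end{proof}

\end{document}
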